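\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\smc}{\mathrm{smc}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\SSC}{\mathrm{SC}^{\mathrm{swap}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ea}{\mathsf{a}}
\newcommand{\eb}{\mathsf{b}}

\title{The Sample Complexity of Multicalibration in Every $L_p$ Norm}
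\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many i.i.d.\ samples are needed to learn a randomized predictor whose calibration bias has $L_p$ norm at most $\alpha$ on each of $M$ groups. For every fixed $p\in[1,\infty)$ and every $M\ge C\log^3(1/\alpha)$, the answer is
\[
\Theta\Bigl(\alpha^{-\max\{3,\;4-3/p\}}+\alpha^{-\max\{2,\;4-5/p+2/p^2\}}\log M\Bigr).
\]
Collina, Lu, Noarov and Roth obtained $\widetilde\Theta(\alpha^{-3})$ for $p\le 2$ and polynomially many groups. For $p>2$ they left a gap between $\alpha^{-3}$ and $\alpha^{-(p+1)}$. Our result shows that the cubic rate persists exactly up to $p=3$, after which the exponent rises towards $4$. It also removes the logarithmic losses for $p\le 2$, including the case of Expected Calibration Error (ECE).

The result covers means, expectiles and bounded-density quantiles. For $M\ge\alpha^{-4}$ we also obtain tight bounds at $p=\infty$ and for swap multicalibration. Finally, for $M\le\log_2(1/\alpha)$ we show that the sample complexity of mean ECE multicalibration is of order $2^{\Theta(M)}\alpha^{-2}$.
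\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

\paragraph{Calibration and multicalibration.}
Calibration requires the residual of a predictor to have mean zero given the prediction \cite{Daw82}. Multicalibration \cite{HKRR18} imposes this requirement after multiplying the residual by the indicator of any group $g$ in a family $G$. Write $W$ for the prediction on a random example $(X,Y)$. In the case of means, the size of the violation can be measured by
\[
\mc_p=\max_{g\in G}\ \bigl\|\,\E[g(X)(W-Y)\mid W]\,\bigr\|_{L_p}.
\]
The choice $p=1$ gives ECE. Larger values of $p$ are less tolerant of predictions that are rare but badly biased, and $p=\infty$ constrains every value that the predictor uses.

\paragraph{Batch multicalibration.}
A learner receives a family of at most $M$ binary groups and $n$ i.i.d.\ examples. It must return a possibly randomized predictor that has $\mc_p\le\alpha$ on the population, with probability at least $2/3$. We are interested in the least $n$ for which this is possible. Collina, Lu, Noarov and Roth \cite{CLNR26} state their results for the $p$th power of $\mc_p$, so their accuracy parameter is $\varepsilon=\alpha^p$. We use the norm, which makes different values of $p$ comparable.

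\paragraph{Prior work on sample complexity.}
The main theorem of \cite{CLNR26} is a lower bound of $\Omega(\alpha^{-3}/\log^3(1/\alpha))$ for $p\in[1,2]$, using $O(\log^4(1/\alpha))$ groups. By converting the online algorithm of \cite{HLSS25}, the same paper obtains the upper bounds $\widetilde O(\alpha^{-3}\log^{3/2}M)$ for $p\le2$ and $\widetilde O(\alpha^{-(p+1)}\log^{(p+1)/2}M)$ for $p\ge2$. It leaves open the rate for $p\in(2,\infty]$ and the joint dependence on $\alpha$ and $M$.

Subsequent progress has concerned $p=1$. Noarov and Roth \cite{NR26} achieve $\widetilde O(\alpha^{-3}+\alpha^{-2}\log M)$ with a deterministic predictor. Lu et al.\ \cite{LBPK26} prove upper bounds of this additive form, with no further logarithms, for multilevel properties. The term $\alpha^{-2}\log M$ is necessary even for weaker guarantees \cite{LNR26}. For swap ECE over classes of VC dimension $d$, Okoroafor \cite{Oko26a} proves that the rate is $\widetilde\Theta(d\alpha^{-3})$. We know of no improvement to either exponent of \cite{CLNR26} for $p>2$.

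\paragraph{Our contributions.}
This paper answers the following question.
\begin{center}
\emph{How does the sample complexity of multicalibration depend on $\alpha$, $M$ and $p$ together?}
\end{center}
The answer involves two exponents. With $x_+=\max\{x,0\}$ and $1/\infty=0$, they are
\begin{equation}\label{eq:exponents}
\ea(p):=3+\Bigl(1-\frac3p\Bigr)_+,
\qquad
\eb(p):=2+\Bigl(2-\frac1p\Bigr)\Bigl(1-\frac2p\Bigr)_+ .
\end{equation}
For polynomially many groups, we improve the previous upper bound by a polynomial factor for every finite $p>2$, and the previous lower bound by a polynomial factor for every $p>3$. Table~\ref{tab:rates} gives the comparison.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|}
\hline
Range & Previous upper bound & This paper\\
\hline
$p=1$ & $\widetilde O(\alpha^{-3}+\alpha^{-2}\log M)$ \cite{NR26} & $\Theta(\alpha^{-3}+\alpha^{-2}\log M)$\\
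$1<p\le2$ & $\widetilde O(\alpha^{-3}\log^{3/2}M)$ \cite{CLNR26} & $\Theta(\alpha^{-3}+\alpha^{-2}\log M)$\\
$2<p\le3$ & $\widetilde O(\alpha^{-(p+1)}\log^{(p+1)/2}M)$ \cite{CLNR26} & $\Theta(\alpha^{-3}+\alpha^{-4+5/p-2/p^2}\log M)$\\
$3<p<\infty$ & $\widetilde O(\alpha^{-(p+1)}\log^{(p+1)/2}M)$ \cite{CLNR26} & $\Theta(\alpha^{-4+3/p}+\alpha^{-4+5/p-2/p^2}\log M)$\\
$p=\infty$ & & $\Theta(\alpha^{-4}\log M)$\\
\hline
\end{tabular}
\caption{Samples needed for $\mc_p\le\alpha$. In every row, the previous lower bound was the one inherited from $p=1$, namely $\widetilde\Omega(\alpha^{-3}+\alpha^{-2}\log M)$. The last column assumes $M\ge C\log^3(1/\alpha)$, and $M\ge\alpha^{-4}$ in the last row.}
\label{tab:rates}
\end{table}

\subsection{Our Results}

Let $\SC_p(\alpha,M)$ be the minimax sample complexity, and let $\SSC_p(\alpha,M)$ be its analogue for swap multicalibration \cite{GKR23}, where the group may depend on the predicted value. Section~\ref{sec:prelim} gives the definitions.

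\begin{theorem}[Main theorem]\label{thm:main}
Fix $p\in[1,\infty]$ and a property with a mixture witness (Definition~\ref{def:witness}), such as the mean, an expectile or a bounded-density quantile. There is a constant $C$ such that the following hold for all sufficiently small $\alpha$.
\begin{enumerate}
\item If $p<\infty$ and $M\ge C\log^3(1/\alpha)$, or if $p=\infty$ and $M\ge\alpha^{-4}$, then
\[
\SC_p(\alpha,M)=\Theta\bigl(\alpha^{-\ea(p)}+\alpha^{-\eb(p)}\log M\bigr).
\]
\item If $M\ge\alpha^{-4}$, then $\SSC_p(\alpha,M)=\Theta\bigl(\alpha^{-\ea(p)}\log M\bigr)$.
\end{enumerate}
The implied constants do not depend on $\alpha$ or $M$.
\end{theorem}

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:lower} and~\ref{thm:upper}. (For finite $p$ we have $\eb(p)<\ea(p)$, so the second term in part~1 is dominated by the first when $M<\alpha^{-4}$.) Two ranges of $M$ deserve separate mention.

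\begin{enumerate}
\item \textbf{Polynomially many groups.} In the notation of \cite{CLNR26}, with $\varepsilon=\alpha^p$ and at most $\lceil\varepsilon^{-\kappa}\rceil$ groups for a fixed $\kappa>0$, the sample complexity is
\[
\Theta(\varepsilon^{-3/p})\quad(1\le p\le3),
\qquad\qquad
\Theta(\varepsilon^{-(4p-3)/p^2})\quad(3\le p<\infty).
\]
No mixture witness is needed here. The lower bound holds for every property that is regular in their sense, and the upper bound holds under their Lipschitz hypothesis.

\item \textbf{Logarithmically many groups (Theorem~\ref{thm:few}).} For mean ECE and $M\le\log_2(1/\alpha)$, the sample complexity lies between $\Omega(2^{M/32}\alpha^{-2})$ and $O(2^M\alpha^{-2})$. For every $\delta>0$, a family of $O_\delta(\log(1/\alpha))$ groups already forces $\Omega_\delta(\alpha^{-3+\delta})$ samples. Thus the exponent moves from $2$ towards $3$ on the scale $M\asymp\log(1/\alpha)$.
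\end{enumerate}

At $p=1$, our contributions are the lower bound without logarithmic loss and Theorem~\ref{thm:few}. The additive upper bound and the swap rate at $p=1$ are due to the works cited above.

\subsection{Lower Bound Proof Overview}

\paragraph{The hard instance.}
We follow the plan of \cite{CLNR26}: hide bits in a monotone staircase, and use groups that represent thresholds to make a multicalibrated predictor reveal them. We give the staircase total mass only $\beta$. The remaining mass sits on one context, the \emph{anchor}, whose property value is far from the staircase.

\paragraph{Step 1: Multicalibration localizes predictions.}
If $\beta$ exceeds a large multiple of $\alpha$, the predictor cannot substantially mix the anchor with the staircase. H\"older's inequality then bounds its ECE, relative to the mass of the staircase, by $\eta\asymp\alpha\beta^{-1/p}$. We deduce that most predictions are within $O(\eta)$ of the truth. In \cite{CLNR26} this deduction loses a logarithm, because it approximates the threshold $\sgn(u)$ uniformly. We only need a function that has the sign of $u$ and magnitude at least $1/|u|$. Such a function has a representation of constant total weight.

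\paragraph{Step 2: Localized predictions require many samples.}
There is room for $m\asymp1/\eta$ steps. Learning their heights to accuracy $\eta$ takes $m/(\beta\eta^2)\asymp\alpha^{-3}\beta^{3/p-1}$ samples. The best choice is $\beta\asymp1$ for $p\le3$ and $\beta\asymp\alpha$ for $p>3$, which gives $\ea(p)$.

\paragraph{Step 3: The dependence on the number of groups.}
We attach many random bits to each context, and let one unknown bit per step perturb the label. With too few samples the perturbation cannot be detected. We show that no predictor is multicalibrated both with and without it. This gives $\eb(p)$ and the swap bound.

\subsection{Upper Bound Proof Overview}

A bucket of mass $\tau$ has conditional sampling error of order $(n\tau)^{-1/2}$, so it contributes about $n^{-p/2}\tau^{1-p/2}$ to $\mc_p^p$. For $p>2$, the lightest buckets are therefore the most expensive. In the batch setting we can eliminate them after training.

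We first learn a fine-grained score whose bias is controlled on every family of disjoint dyadic intervals. Each family is charged for the number of its ancestors in a binary tree. We then merge score values so that a bucket of width $w$ has mass about $\alpha^pw^{1-p}$. The rounding cost is then of order $\sum\alpha^pw\le\alpha^p$. We stop merging at width $\alpha^{1-1/p}$. The intervals that are still too light have total mass $O(\alpha)$, and we scatter them over the other buckets in proportion to bucket mass. The merging rule also ensures that the selected intervals have few ancestors, which avoids any logarithmic loss at $p=3$.

\subsection{Additional Related Work}

\paragraph{Lower bound techniques.}
Small group families that represent thresholds appear in \cite{CLNR26,CLNR26b}. The subsampled Walsh system of \cite{CLNR26b} is the closest to ours, and our sampling step is the random Fourier feature method of \cite{RR07}. Okoroafor \cite{Oko26a} combines thresholds with groups supported on single steps to prove his swap lower bound. Step~3 has the same layout, with a different perturbation. Assouad's lemma and the second-moment method for testing against a mixture are standard \cite{Tsy09,IS03}.

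\paragraph{Upper bound techniques.}
Lu, Noarov and Roth \cite{LNR26} learn a score against a menu of possible coarsenings and then select a coarsening from data, in order to obtain calibrated multiaccuracy. Our learner has this two-stage form. Huang et al.\ \cite{HMRZ26} refine a dyadic grid according to its usage in online multicalibration. Our score learner is assembled from known parts: forecasting at a sign change of a weighted sum of tests \cite{FV98,VTS05,GJNPR22,FP26}, the multiplicative update of \cite{CMS07}, and averaging over rounds \cite{GJNPR22,CLNR26}. Its guarantee is a form of second-order multicalibration \cite{Oko26b}. The value $p=3$ is also critical for the $\ell_p$ risk of isotonic least squares \cite{Zha02}, although we do not use that result.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless marked otherwise. The letter $C$ and the symbols $\lesssim,\asymp,O,\Omega,\Theta$ stand for or hide constants that depend only on $p$, the Lipschitz constant $\rho$ and the witness defined below. The same applies to the threshold in ``sufficiently small $\alpha$''.

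\subsection{Multicalibration for randomized predictors}

Fix a $[0,1]$-valued property $\Gamma$ with an identification function $V:[0,1]\times\mathcal Y\to[-1,1]$. For the mean, $V(v,y)=v-y$. For a law $\nu$ on $\mathcal Y$, write $\bar V(v,\nu):=\E_{Y\sim\nu}V(v,Y)$.

A \emph{predictor} $Q$ assigns to each context $x\in\cX$ a distribution $Q_x$ on a fixed finite subset of $[0,1]$. Given $(X,Y)\sim P$, the prediction $W\sim Q_X$ is drawn independently of $Y$ given $X$. The bucket masses and biases are
\[
\pi_v:=\Pbb(W=v),\qquad B_v(g):=\E\bigl[g(X)\ind{W=v}V(v,Y)\bigr].
\]
For a vector $b$ indexed by the values with $\pi_v>0$, let
\[
\|b\|_{p,\pi}:=\Bigl(\sum_v\frac{|b_v|^p}{\pi_v^{p-1}}\Bigr)^{1/p},
\qquad
\|b\|_{\infty,\pi}:=\max_v\frac{|b_v|}{\pi_v}.
\]
This is the $L_p(\pi)$ norm of $v\mapsto b_v/\pi_v$. It is nondecreasing in $p$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
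\sum_{v\in A}|b_v|\le\|b\|_{p,\pi}\,\pi(A)^{1-1/p}\qquad\text{for every }A\subseteq[0,1].
\end{equation}

\begin{definition}[Multicalibration error]
For a finite family $G$ of groups $g:\cX\to\{0,1\}$, define
\[
\mc_p:=\max_{g\in G}\|B(g)\|_{p,\pi},
\qquad
\smc_p:=\Bigl\|\bigl(\max_{g\in G}|B_v(g)|\bigr)_v\Bigr\|_{p,\pi}.
\]
\end{definition}

Clearly $\mc_p\le\smc_p$. For finite $p$, their $p$th powers are the metrics $\mathrm{MC}^{\Gamma,(p)}$ and $\mathrm{SMC}^{\Gamma,(p)}$ of \cite{CLNR26}.

\subsection{Learners and minimax sample complexity}

Fix $\rho\ge1$. A law $\nu$ is \emph{admissible} if $\bar V(\cdot,\nu)$ is $\rho$-Lipschitz and $\bar V(0,\nu)\le0\le\bar V(1,\nu)$. A distribution $P$ is admissible if almost every conditional law of $Y$ given $X$ is. This is the hypothesis of the upper bound in \cite{CLNR26}. For means and expectiles, every law on $[0,1]$ is admissible.

\begin{definition}[Minimax sample complexity]
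$\SC_p(\alpha,M)$ is the least $n$ for which some randomized learner has the following guarantee. For every context space, every family $G$ of at most $M$ binary groups and every admissible $P$, given $G$ and $n$ i.i.d.\ samples from $P$, it returns a predictor with $\mc_p\le\alpha$ with probability at least $2/3$. Replacing $\mc_p$ by $\smc_p$ defines $\SSC_p(\alpha,M)$.
\end{definition}

\subsection{Elicitable properties}

\begin{definition}[Witnesses]\label{def:witness}
Let $I_0=[t_0,t_0+\ell]\subset(0,1)$ with $\ell>0$. Following \cite{CLNR26}, a \emph{regularity witness} is a family of laws $(D_t)_{t\in I_0}$ with $\Gamma(D_t)=t$, and hence $\bar V(t,D_t)=0$, such that for some $c,C_{\mathrm{KL}}>0$,
\[
(v-t)\bar V(v,D_t)\ge c(v-t)^2,
\qquad
\KL(D_t\|D_{t'})\le C_{\mathrm{KL}}(t-t')^2
\qquad(v\in[0,1],\ t,t'\in I_0).
\]
We call it a \emph{mixture witness} if there are laws $\nu_0,\nu_1$, a constant $\phi_0>0$ and a function $\phi:I_0\to[\phi_0,1-\phi_0]$ such that $D_t=\nu_{\phi(t)}$, where $\nu_\lambda:=(1-\lambda)\nu_0+\lambda\nu_1$.
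\end{definition}

We assume that the laws $D_t,\nu_0,\nu_1$ are admissible. This is used only to place our hard instances in the class over which $\SC_p$ is defined; note that mixtures of admissible laws are admissible. Appendix~\ref{app:witness} gives mixture witnesses for means, expectiles and quantiles.

\section{Lower Bounds}\label{sec:lower}

This section proves the following two theorems.

\begin{theorem}[General lower bound]\label{thm:lower}
Fix $p\in[1,\infty]$ and let $\alpha$ be sufficiently small.
\begin{enumerate}
\item If $\Gamma$ has a regularity witness and $M\ge C\log^3(1/\alpha)$, then $\SC_p(\alpha,M)=\Omega(\alpha^{-\ea(p)})$.
\item If $\Gamma$ has a mixture witness and $M\ge\alpha^{-4}$, then
\[
\SC_p(\alpha,M)=\Omega(\alpha^{-\eb(p)}\log M),
\qquad
\SSC_p(\alpha,M)=\Omega(\alpha^{-\ea(p)}\log M).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Logarithmically many groups]\label{thm:few}
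Let $\Gamma$ be the mean. For sufficiently small $\alpha$ and $1\le M\le\log_2(1/\alpha)$,
\[
2^{M/32}\alpha^{-2}\lesssim\SC_1(\alpha,M)\lesssim2^M\alpha^{-2}.
\]
Moreover, for every $\delta>0$ there is $C_\delta$ such that $\SC_1(\alpha,\lceil C_\delta\log(1/\alpha)\rceil)=\Omega_\delta(\alpha^{-3+\delta})$ as $\alpha\to0$.
\end{theorem}

\subsection{Representing thresholds with a decaying margin}

\begin{definition}[Probe system]
A \emph{probe system} on $[m]$ of size $R$ and cost $\Lambda$ consists of functions $\psi_1,\dots,\psi_R:[m]\to\{-1,0,1\}$ and coefficients $a_k(r)$ with $|a_k(r)|\le\Lambda/R$, such that the functions $f_r:=\sum_{k=1}^Ra_k(r)\psi_k$ satisfy
\begin{equation}\label{eq:probe}
\bigl(r+\tfrac12-i\bigr)f_r(i)\ge1\qquad\text{for all }r\in\{0,\dots,m\},\ i\in[m].
\end{equation}
\end{definition}

\begin{lemma}[Two probe systems]\label{lem:probes}
\leavevmode
\begin{enumerate}
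\item For every $m\ge1$ there is a probe system of size $O(\log^3(2m))$ and cost $13$.
\item If $m=b^k$ for integers $b\ge2$ and $k\ge1$, there is one of size $kb$ and cost $kb\,2^{k+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In this proof $\pi$ denotes the usual constant. Let $\lambda:=\log(\pi m)$, and let $\mu$ be the measure on $(0,\pi)$ with density
\[
1+\frac{\ind{\omega\ge1/m}}{\lambda\sin(\omega/2)}.
\]
Since $\sin(\omega/2)\ge\omega/\pi$, its total mass $|\mu|$ is at most $2\pi$. Define the odd function $F(u):=\int\sin(u\omega)\,d\mu(\omega)$.

Let $u\in\{\frac12,\frac32,\dots,m-\frac12\}$. Then $\int_0^\pi\sin(u\omega)\,d\omega=1/u$. The Dirichlet kernel
\[
\frac{\sin(u\omega)}{\sin(\omega/2)}=1+2\sum_{l=1}^{u-1/2}\cos(l\omega)
\]
has integral $\pi$ over $(0,\pi)$ and is bounded by $2m$. Its integral over $(1/m,\pi)$ is therefore at least $\pi-2>1$. Hence
\begin{equation}\label{eq:F}
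F(u)\ge1/u+1/\lambda.
\end{equation}

Draw a random pair $(a,\psi)$ as follows. First draw $\omega\sim\mu/|\mu|$. With probability $1/2$, set $a(r)=2|\mu|\sin((r+\frac12)\omega)$ and let each $\psi(i)$ be a random sign with mean $\cos(i\omega)$. Otherwise, set $a(r)=-2|\mu|\cos((r+\frac12)\omega)$ and let each $\psi(i)$ be a random sign with mean $\sin(i\omega)$. Then $|a(r)|\le4\pi<13$ and $\E[a(r)\psi(i)]=F(r+\frac12-i)$.

Take $R=O(\lambda^2\log(2m))$ independent copies. By Hoeffding's inequality and a union bound over $m(m+1)$ pairs $(r,i)$, with positive probability the average of $a(r)\psi(i)$ over the copies is within $1/\lambda$ of its mean for every pair. By \eqref{eq:F} and oddness, these averages satisfy \eqref{eq:probe}.

(2) Let $d_h(x)$ be the coefficient of $b^h$ in the base-$b$ expansion of $x$. Use the probes $i\mapsto\ind{d_h(i-1)=e}$ for $0\le h<k$ and $0\le e<b$. Put $f_m:=2$, and for $r<m$ put
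\[
f_r(i):=-2+4\sum_{h=0}^{k-1}2^h\sgn\bigl(d_h(r)-d_h(i-1)\bigr),
\]
with $\sgn(0)=0$. The most significant differing digit determines the sign of the sum. So the sum is at least $1$ if $i\le r$ and at most $0$ otherwise, which gives \eqref{eq:probe}. Constants are spanned by the probes with $h=0$, so $f_r$ is a combination of the probes with coefficients of magnitude at most $2^{k+2}$.
\end{proof}

\subsection{The hard instance: a staircase with an anchor}

Fix a regularity witness, a probe system on $[m]$ of size $R$ and cost $\Lambda$, a mass $\beta>0$ and an integer $N\ge0$.

\begin{definition}[Anchored staircase]
The context space consists of an anchor $\star$ and the steps $\cX_i:=\{i\}\times\{\pm1\}^N$ for $i\in[m]$. The context equals $\star$ with probability $1-\beta$, and is otherwise uniform on $\bigcup_i\cX_i$. Let
\[
\Delta:=\frac{\ell}{2m},\qquad s_i:=t_0+\frac\ell2+\Bigl(i-\frac12\Bigr)\Delta .
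\]
A \emph{staircase} is a vector $t=(t_1,\dots,t_m)$ with $|t_i-s_i|\le\Delta/4$ for all $i$. Under $P_t$, the label has law $D_{t_0}$ at the anchor and law $D_{t_i}$ on $\cX_i$.

The family $G_0$ consists of the group $\{\star\}$, its complement, and the groups $\bigcup_{i:\psi_k(i)=e}\cX_i$ for $k\in[R]$ and $e\in\{\pm1\}$. Thus $|G_0|\le2R+2$.
\end{definition}

We regard each probe as a function of the context that vanishes at $\star$. It is then the difference of two groups in $G_0$. Define the \emph{resolution} $\eta$ as below, and call the parameters \emph{feasible} if they satisfy the two conditions beside it:
\begin{equation}\label{eq:feasible}
\eta:=\frac{400\Lambda}{c}\,\alpha\beta^{-1/p},
\qquad\qquad
\frac{400\,\alpha}{c\ell}\le\beta\le\frac12,
\qquad
\eta\le\frac\Delta4 .
\end{equation}

\subsection{Multicalibration implies localization}

Let $\cH:=(t_0+\ell/4,\,1]$ be the set of high prediction values.

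\begin{proposition}[Localization]\label{prop:local}
Suppose the parameters are feasible, $t$ is a staircase, and $Q$ has $\mc_p\le\alpha$ under $P_t$ with respect to $G_0$. Then
\[
\pi(\cH)\le2\beta
\qquad\text{and}\qquad
\sum_{i=1}^m\Pbb\bigl(X\in\cX_i,\ |W-t_i|\ge\eta\bigr)\le\frac\beta{50}.
\]
\end{proposition}

\begin{proof}
If $v\in\cH$ then $\bar V(v,D_{t_0})\ge c\ell/4$. If $v\notin\cH$ then $\bar V(v,D_{t_i})\le-c\ell/4$ for all $i\in[m]$. By \eqref{eq:holder}, every $g\in G_0$ has $\sum_v|B_v(g)|\le\alpha$. Applying this to $\{\star\}$ and to its complement gives
\begin{equation}\label{eq:anchor}
\max\bigl\{\Pbb(X=\star,\ W\in\cH),\ \Pbb(X\ne\star,\ W\notin\cH)\bigr\}\le\frac{4\alpha}{c\ell}\le\frac\beta{100}.
\end{equation}
In particular $\pi(\cH)\le2\beta$.

For a value $v$, let $r(v):=|\{i\in[m]:t_i\le v\}|$. Fix $i$ and put $u:=r(v)+\frac12-i$. Consecutive heights of the staircase increase by at least $\Delta/2$. Hence $v-t_i$ is zero or has the sign of $u$, and $|v-t_i|\ge(|u|-\frac12)\Delta/2$. Using \eqref{eq:probe}, and separating the cases $|u|=\frac12$ and $|u|\ge\frac32$, we get
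\[
f_{r(v)}(i)\,\bar V(v,D_{t_i})\ge\frac{c|v-t_i|}{|u|}\ge c\min\Bigl\{2|v-t_i|,\frac\Delta3\Bigr\}\ge c\eta\,\ind{|v-t_i|\ge\eta}.
\]
Multiply by $\Pbb(X\in\cX_i,W=v)$ and sum over $i\in[m]$ and $v\in\cH$. This gives
\begin{align*}
c\eta\sum_i\Pbb\bigl(X\in\cX_i,\ W\in\cH,\ |W-t_i|\ge\eta\bigr)
&\le\sum_{v\in\cH}\sum_{k=1}^Ra_k(r(v))B_v(\psi_k)\\
&\le\frac\Lambda R\sum_{k=1}^R\sum_{v\in\cH}|B_v(\psi_k)|
\le2\Lambda\alpha(2\beta)^{1-1/p}\le\frac{c\eta\beta}{100}.
\end{align*}
The third inequality applies \eqref{eq:holder} to the two groups that make up each probe. Adding the second probability in \eqref{eq:anchor} completes the proof.
\end{proof}

\subsection{Localization has high sample complexity}

\begin{proposition}[Hidden heights]\label{prop:heights}
Let the parameters be feasible, with $N=0$. Suppose that for every staircase $t$, a learner given $G_0$ and $n$ samples from $P_t$ achieves $\mc_p\le\alpha$ with probability at least $2/3$. Then
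\[
n\ge\frac{m}{32\,C_{\mathrm{KL}}\,\beta\eta^2}.
\]
\end{proposition}

\begin{proof}
Draw $\theta$ uniformly from $\{\pm1\}^m$ and let $t_i=s_i+\eta\theta_i$. Given the learner's output, draw a prediction $W_i$ at step $i$ and guess $\widehat\theta_i=\sgn(W_i-s_i)$. The guess is correct whenever $|W_i-t_i|<\eta$. By Proposition~\ref{prop:local},
\[
\frac1m\sum_i\Pbb(\widehat\theta_i\ne\theta_i)\le\frac13+\frac1{50}<\frac38 .
\]
So for some $i$ and some setting of the other coordinates, the two values of $\theta_i$ can be distinguished with average error less than $3/8$. The two sample laws then have total variation distance greater than $1/4$. By Pinsker's inequality, their KL divergence exceeds $1/8$. On the other hand, this divergence is at most $n(\beta/m)C_{\mathrm{KL}}(2\eta)^2$.
\end{proof}

To obtain the factor $\log M$, we use the bits attached to each context. Let $G_1$ consist of $G_0$ and the $mN$ groups $g_{i,k}:=\{(i,z):z_k=1\}$, for $i\in[m]$ and $k\in[N]$.

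\begin{proposition}[Hidden coordinates]\label{prop:coords}
Let the witness be a mixture witness, and let the parameters be feasible with $N\ge25m^2$. Set
\[
\gamma:=\frac{9\alpha}{c\ell}\Bigl(\frac m\beta\Bigr)^{1/p}\ \text{ for the metric }\mc_p,
\qquad
\gamma:=\frac{9\alpha}{c\ell}\Bigl(\frac1\beta\Bigr)^{1/p}\ \text{ for the metric }\smc_p,
\]
and assume $\gamma\le\phi_0$. If a learner given $G_1$ achieves error at most $\alpha$ with probability at least $2/3$ on every admissible distribution, then its sample size satisfies
\[
n>\frac{\phi_0\,m\log N}{4\beta\gamma^2}.
\]
\end{proposition}

\begin{proof}
Suppose the inequality fails. Let $P_s$ be the distribution of the staircase $s=(s_i)$, and write $\phi_i:=\phi(s_i)$ for $i\in[m]$. For $\kappa\in[N]^m$, obtain $P^\kappa$ from $P_s$ by changing the label law at $(i,z)$ to $\nu_{\phi_i+\gamma z_{\kappa_i}}$. All of these distributions are admissible and have the same context marginal.

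\emph{Some predictor succeeds on two distributions.} Generate each label by drawing a bit $T$ with the appropriate mean and then drawing $Y\sim\nu_T$. Observing $(X,T)$ instead of $(X,Y)$ can only increase total variation distances. For one such observation, the likelihood ratio of $P^\kappa$ to $P_s$ is $L_\kappa=1$ at the anchor, and
\[
L_\kappa=1+\gamma z_{\kappa_i}\frac{T-\phi_i}{\phi_i(1-\phi_i)}\qquad\text{at }X=(i,z).
\]
Since $\phi_i(1-\phi_i)\ge\phi_0/2$, we have
\[
\E_{P_s}[L_\kappa L_{\kappa'}]=1+\frac\beta m\sum_i\frac{\gamma^2\ind{\kappa_i=\kappa_i'}}{\phi_i(1-\phi_i)}
\le\exp\Bigl(\frac{2\beta\gamma^2}{m\phi_0}\sum_i\ind{\kappa_i=\kappa'_i}\Bigr).
\]
Let $\kappa,\kappa'$ be independent and uniform. The $\chi^2$ divergence of the mixture $\E_\kappa(P^\kappa)^n$ from $P_s^n$ satisfies
\[
1+\chi^2=\E_{\kappa,\kappa'}\bigl(\E_{P_s}[L_\kappa L_{\kappa'}]\bigr)^n
\le\Bigl(1+\frac1Ne^{2n\beta\gamma^2/(m\phi_0)}\Bigr)^m\le e^{m/\sqrt N}\le e^{1/5}<\frac54 .
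\]
Their total variation distance is therefore at most $\frac12\sqrt{\chi^2}\le\frac14$.

Now draw $\kappa$ uniformly and run the learner on a sample from $P^\kappa$. Its output has error at most $\alpha$ under $P^\kappa$ with probability at least $\frac23$. It has error at most $\alpha$ under $P_s$ with probability at least $\frac23-\frac14$. These probabilities sum to more than $1$, so there are $\kappa$ and $Q$ for which both events occur.

\emph{No predictor succeeds on both.} Fix this pair and write $g_i:=g_{i,\kappa_i}$. The law of $(X,W)$ is the same under the two distributions. Their biases $B^\kappa$ and $B^s$ satisfy
\[
B^\kappa_v(g_i)-B^s_v(g_i)=\gamma\,e(v)\,\Pbb(g_i(X)=1,W=v),
\qquad e(v):=\bar V(v,\nu_1)-\bar V(v,\nu_0).
\]
For $v\in I_0$, the witness conditions give
\[
c\ell\le\bar V(v,D_{t_0})-\bar V(v,D_{t_0+\ell})=\bigl(\phi(t_0)-\phi(t_0+\ell)\bigr)e(v),
\]
and hence $|e(v)|\ge c\ell$. The windows $A_i:=(s_i-\eta,s_i+\eta)$ are disjoint subsets of $\cH\cap I_0$. Proposition~\ref{prop:local}, applied to $P_s$, gives $\sum_i\pi(A_i)\le2\beta$ and $\sum_i\Pbb(g_i(X)=1,W\in A_i)\ge\beta/2-\beta/50$. Therefore
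\begin{equation}\label{eq:gap}
0.48\,c\ell\gamma\beta\le\sum_{i=1}^m\sum_{v\in A_i}\bigl(|B^\kappa_v(g_i)|+|B^s_v(g_i)|\bigr).
\end{equation}
For $\mc_p$, apply \eqref{eq:holder} to each window and use concavity. The right side of \eqref{eq:gap} is at most
\[
2\alpha\sum_i\pi(A_i)^{1-1/p}\le4\alpha\beta(m/\beta)^{1/p}.
\]
For $\smc_p$, apply \eqref{eq:holder} to the union of the windows. The right side is then at most $4\alpha\beta(1/\beta)^{1/p}$. In both cases the bound equals $\frac49c\ell\gamma\beta$, which contradicts \eqref{eq:gap}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:few}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the probe systems of cost $\Lambda=13$. We take either $\beta=1/2$ or, when $p>2$, $\beta=\beta_{\min}:=400\alpha/(c\ell)$. In both cases $\eta\to0$ as $\alpha\to0$. Unless stated otherwise, set
\[
m:=\lfloor\ell/(8\eta)\rfloor\asymp\beta^{1/p}/\alpha .
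\]
For small $\alpha$ these parameters are feasible, and $|G_0|=O(\log^3(1/\alpha))$.

Proposition~\ref{prop:heights} gives $n\gtrsim\alpha^{-3}\beta^{3/p-1}$. Taking $\beta=1/2$ for $p\le3$ and $\beta=\beta_{\min}$ for $p>3$ proves part~1.

For part~2, set $N:=\lfloor M/(2m)\rfloor$. Since $m=O(1/\alpha)$ and $M\ge\alpha^{-4}$, for small $\alpha$ we have $N\ge25m^2$, $\log N\ge\frac12\log M$ and $|G_1|\le M$. We apply Proposition~\ref{prop:coords} three times. Each time $\gamma\to0$, so the condition $\gamma\le\phi_0$ holds.
\begin{itemize}
\item For $\smc_p$, choose $\beta$ as in part~1. Then $\gamma\asymp\eta$, and $n\gtrsim\alpha^{-\ea(p)}\log M$.
\item For $\mc_p$ with $p\le2$, take $\beta=1/2$ and $m=1$. Then $\gamma\asymp\alpha$, and $n\gtrsim\alpha^{-2}\log M$.
\item For $\mc_p$ with $p>2$, take $\beta=\beta_{\min}$. Then $m/\beta\asymp\alpha^{-(2-1/p)}$ and $\gamma\asymp\alpha^{(1-1/p)^2}$, so
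$n\gtrsim\alpha^{-2}(m/\beta)^{1-2/p}\log M\asymp\alpha^{-\eb(p)}\log M$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The upper bound uses the learner suggested in \cite{CLNR26}, which predicts the empirical mean on each of the at most $2^M$ atoms generated by $G$. On an atom of mass $q$ that receives $n'$ samples, the expected estimation error is at most $\E(1+n')^{-1/2}\le(nq)^{-1/2}$. Weighting by $q$ and summing gives $\E[\mc_1]\le\sqrt{2^M/n}$. Markov's inequality finishes this part.

For the lower bounds, take $\beta=1/2$ and the second probe system of Lemma~\ref{lem:probes}. There are at most $2kb+2$ groups, and $\eta\asymp kb2^k\alpha$. The parameters are feasible when $kb(2b)^k\alpha$ is below a small absolute constant. In that case Proposition~\ref{prop:heights} and $k^2\lesssim2^k$ give
\[
n\gtrsim\frac{(b/4)^k}{k^2b^2\alpha^2}\gtrsim\frac{(b/8)^k}{b^2\alpha^2}.
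\]
If $34\le M\le\log_2(1/\alpha)$, take $b=16$ and $k=\lfloor(M-2)/32\rfloor$. Then $kb(2b)^k\alpha\le16\cdot64^k\alpha\le16\alpha^{13/16}$, so $n\gtrsim2^{M/32}\alpha^{-2}$. If $M<34$, use a single context and the group containing it. Then $\mc_1\ge|\E W-\E Y|$, and the claim is the usual lower bound for mean estimation.

For the last statement, fix $b>8$ and take $k=\lfloor\log(1/\alpha)/\log(4b)\rfloor$. Then $kb(2b)^k\alpha\le kb2^{-k}\to0$, and
\[
n=\Omega_b\bigl(\alpha^{-2-\log(b/8)/\log(4b)}\bigr).
\]
The ratio of logarithms exceeds $1-\delta$ when $b$ is large enough.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

The upper bound needs only admissibility.

\begin{theorem}[General upper bound]\label{thm:upper}
For all sufficiently small $\alpha$ and all $M\ge1$,
\begin{align*}
\SC_p(\alpha,M)&=O\bigl(\alpha^{-\ea(p)}+\alpha^{-\eb(p)}\log M\bigr)&&(1\le p<\infty),\\
\SC_p(\alpha,M)\le\SSC_p(\alpha,M)&=O\bigl(\alpha^{-\ea(p)}\log(M/\alpha)\bigr)&&(1\le p\le\infty).
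\end{align*}
\end{theorem}

Both exponents are constant on $[1,2]$ and both errors are nondecreasing in $p$, so we may assume $p\ge2$. After rescaling $\alpha$, it suffices to achieve error $O(\alpha)$ with $2n$ samples, where $n$ has the stated order and $n\ge\alpha^{-3}$. The first $n$ samples are used to learn a score and the other $n$ to choose the buckets.

\subsection{Learning a score with second-order guarantees}

\begin{lemma}[Score learner]\label{lem:score}
Consider a finite indexed family of tests $h:\cX\times[0,1]\to[-\frac12,\frac12]$, with weights $\omega(h)>0$ that sum to at most $1$. From $n$ samples of an admissible $P$, one can construct a predictor whose prediction $U$ has the following property. With probability at least $5/6$ over the sample, every test satisfies
\[
n\,\E\bigl[h(X,U)V(U,Y)-2h(X,U)^2\bigr]\le2\log\frac{10}{\omega(h)},
\]
where the expectation is over a fresh example and its prediction.
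\end{lemma}

\begin{proof}
Process the examples $(X_t,Y_t)$ in order. Before round $t$ we choose a rule $q_t$ that maps contexts to distributions on the grid $\{0,1/K,\dots,1\}$, where $K:=\lceil\rho n\rceil$. Define
\[
z_t(h):=\E_{u\sim q_t(X_t)}[h(X_t,u)V(u,Y_t)],\quad
\omega_t(h):=\omega(h)\prod_{s\le t}(1+z_s(h)),\quad
\Phi_t:=\sum_h\omega_t(h).
\]
To choose $q_t(x)$, let $f(u):=\sum_h\omega_{t-1}(h)h(x,u)/\Phi_{t-1}$. If $f(0)\ge0$, predict $0$. Otherwise, if $f(1)\le0$, predict $1$. Otherwise there are adjacent grid points with $f(u)<0\le f(u')$, and we randomize between the first such pair so that $f$ has mean zero.

For every admissible $\nu$, this choice gives $\E_{u\sim q_t(x)}[f(u)\bar V(u,\nu)]\le\rho/K\le1/n$. This follows from the endpoint conditions in the first two cases and from the Lipschitz condition in the third. Writing $\E_{t-1}$ for expectation given the past, we get $\E_{t-1}\Phi_t\le(1+1/n)\Phi_{t-1}$, and so $\E\Phi_n\le e$.

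Let $d_t(h)$ be the population value of $\E[hV-2h^2]$ under the rule $q_t$. It is determined by the past. For $|z|\le\frac12$ we have $(1+z)^{-1}\le1-z+2z^2$. Together with Jensen's inequality and $|V|\le1$, this yields
\[
\E_{t-1}(1+z_t(h))^{-1}\le1-d_t(h)\le e^{-d_t(h)}.
\]
Hence $\prod_te^{d_t(h)}/(1+z_t(h))$ has expectation at most $1$. By Cauchy--Schwarz,
\[
\E\sum_h\omega(h)\exp\Bigl(\frac12\sum_td_t(h)\Bigr)
\le(\E\Phi_n)^{1/2}\Bigl(\E\sum_h\omega(h)\prod_t\frac{e^{d_t(h)}}{1+z_t(h)}\Bigr)^{1/2}\le\sqrt e .
\]
By Markov's inequality, with probability at least $5/6$ the sum on the left is at most $6\sqrt e<10$, and so is each of its terms. Output the average $\frac1n\sum_tq_t$. For this predictor, $n\,\E[hV-2h^2]=\sum_td_t(h)$.
\end{proof}

We call $U$ the \emph{score}. For an interval $I$, write
\[
\mu(I):=\Pbb(U\in I),\qquad B_I(g):=\E\bigl[g(X)\ind{U\in I}V(U,Y)\bigr].
\]
Draw one score for each example in the second sample, and let $\widehat\mu$ be the empirical distribution of these scores.

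\subsection{Constructing the batch predictor}\label{sec:construct}

We first record how to dispose of a small amount of mass.

\begin{lemma}[Scattering]\label{lem:scatter}
Consider a predictor that abstains with probability $\zeta$ and otherwise outputs values $v$, with masses $\pi'_v>0$ and biases $B'_v(g)$. Let $\sigma$ be a distribution on these values with $\sigma_v\le C\pi'_v$. Replace each abstention by an independent draw from $\sigma$. Then, for every $p\in[1,\infty]$, the resulting predictor satisfies
\[
\|B(g)\|_{p,\pi}\le\|B'(g)\|_{p,\pi'}+C\zeta .
\]
The same inequality holds for the vectors of bucketwise maxima over $g\in G$.
\end{lemma}

\begin{proof}
We have $\pi_v\ge\pi'_v$ and $|B_v(g)|\le|B'_v(g)|+C\zeta\pi'_v$. Apply the triangle inequality for $\|\cdot\|_{p,\pi'}$, and note that $\|\pi'\|_{p,\pi'}\le1$.
\end{proof}

Assume from now on that $2\le p<\infty$. The simpler case $p=\infty$ is treated at the end of Section~\ref{sec:finish}.

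\paragraph{The tree.}
Let $w_0=2^{-k_0}$ be the power of two in $(\frac12\alpha^{1-1/p},\alpha^{1-1/p}]$. For $j\ge0$, define widths and mass thresholds
\[
w_j:=w_0\,2^{-\lfloor j/(p-1)\rfloor},\qquad\tau_j:=2^j\alpha^{2-1/p}.
\]
Let $J$ be the least $j$ with $\tau_j>1$. For $-k_0\le j<0$, put $w_j:=w_02^{-j}$. Direct calculation gives
\begin{equation}\label{eq:scales}
\tau_jw_j^{p-1}\asymp\alpha^p\quad(j\ge0),
\qquad\qquad
2^{k/(p-1)-1}\le\frac{w_{j-k}}{w_j}\le2^k\quad(0\le k\le j+k_0).
\end{equation}
The nodes at level $j\in\{-k_0,\dots,J\}$ are the dyadic intervals of length $w_j$ that partition $[0,1]$. Nodes at different levels count as distinct even when their intervals agree. The parent of a node is the node one level above that contains it. This defines a rooted tree of depth $O(\log(1/\alpha))$, with $\alpha^{-O(1)}$ nodes and at most two children per node. Write $j(I)$ for the level of a node $I$ and $v_I$ for its midpoint.

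\paragraph{Cells.}
A node $I$ with $j(I)\ge0$ is \emph{heavy} if $\widehat\mu(I)\ge\tau_{j(I)}$, and \emph{light} otherwise. Every ancestor of a heavy node is heavy, as long as its level is nonnegative. Every node at level $J$ is light. A \emph{cell} is a light child of a heavy node. The cells and the light nodes at level $0$ together partition $[0,1]$.

Condition on the first sample. By Chernoff bounds, each node violates
\begin{equation}\label{eq:masses}
I\text{ heavy}\ \Longrightarrow\ \mu(I)\ge\tau_{j(I)}/2,
\qquad\qquad
I\text{ light}\ \Longrightarrow\ \mu(I)\le2\tau_{j(I)}
\end{equation}
with probability at most $e^{-n\tau_0/6}\le e^{-1/(6\alpha)}$. For small $\alpha$, \eqref{eq:masses} therefore holds for all nodes with probability at least $5/6$.

\paragraph{Hubs.}
A heavy node $I'$ \emph{dominates} a heavy node $I$ if
\[
j(I')>j(I)\qquad\text{and}\qquad|v_I-v_{I'}|\le w_{j(I)}\,2^{(j(I')-j(I))/4}.
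\]
A \emph{hub} is a heavy node that is not dominated. A node is dominated by each of its heavy proper descendants. It follows that the hubs are disjoint intervals and that their children are cells.

For each cell $I$, start at its parent and repeatedly move to a dominating node until a hub $H(I)$ is reached. The \emph{delay} $d(I):=j(H(I))-j(I)+1\ge0$ is the number of levels descended. A move that ends $e$ levels below the parent of $I$ has length at most $w_{j(I)-1}2^{e/4}$. The values of $e$ are distinct integers that are at most $d(I)$. Summing a geometric series gives
\begin{equation}\label{eq:travel}
|u-v_{H(I)}|\le Cw_{j(I)}2^{d(I)/4}\qquad\text{for all }u\in I.
\end{equation}

\begin{definition}[Batch predictor]\label{def:batch}
Draw the score $U$. If $U$ lies in a cell $I$, predict $v_{H(I)}$. Otherwise predict $v_H$ for an independent random hub $H$, chosen with probability proportional to $\tau_{j(H)}$.
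\end{definition}

For a cell $I$, define the standardized bias $Z_I(g):=|B_I(g)|\sqrt{n/\tau_{j(I)}}$.

\begin{proposition}[From cells to buckets]\label{prop:merge}
If \eqref{eq:masses} holds, then for every $g\in G$ the batch predictor satisfies
\begin{equation}\label{eq:merge}
\|B(g)\|_{p,\pi}^p\lesssim\alpha^p+n^{-p/2}\sum_{\text{cells }I}\tau_{j(I)}^{1-p/2}\,2^{-d(I)/2}\,Z_I(g)^p .
\end{equation}
The same bound holds for $\smc_p^p$, with $Z_I(g)$ replaced by $\max_{g\in G}Z_I(g)$.
\end{proposition}

\begin{proof}
First consider the predictor that abstains when $U$ lies in no cell. Write $\pi'_H$ and $B'_H(g)$ for its mass and bias at $v_H$. It abstains with probability $\zeta\le2\tau_0/w_0\le4\alpha$.

Give each cell the weight $\widetilde\tau_I:=\tau_{j(I)}2^{d(I)/2}$. Fix a hub $H$. The cells sent to $H$ with delay $d$ all lie at level $j(H)+1-d$. By \eqref{eq:travel} there are $O(2^{d/4})$ of them, and each has weight $2\tau_{j(H)}2^{-d/2}$. The children of $H$ are sent to $H$, so $\pi'_H\ge\mu(H)\ge\tau_{j(H)}/2$. Summing over $d$ gives
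\begin{equation}\label{eq:virtual}
\sum_{I:H(I)=H}\widetilde\tau_I\lesssim\tau_{j(H)}\le2\pi'_H .
\end{equation}

By the Lipschitz condition, \eqref{eq:masses} and \eqref{eq:travel},
\[
|B'_H(g)|\le\sum_{I:H(I)=H}b_I,
\qquad
b_I:=|B_I(g)|+C\tau_{j(I)}w_{j(I)}2^{d(I)/4}.
\]
H\"older's inequality gives $(\sum b_I)^p\le(\sum\widetilde\tau_I)^{p-1}\sum b_I^p/\widetilde\tau_I^{\,p-1}$. Applying it within each hub and using \eqref{eq:virtual}, we obtain
\[
\|B'(g)\|_{p,\pi'}^p\lesssim\sum_I\frac{b_I^p}{\widetilde\tau_I^{\,p-1}}
\lesssim n^{-p/2}\sum_I\tau_{j(I)}^{1-p/2}2^{-d(I)(p-1)/2}Z_I(g)^p
+\sum_I\tau_{j(I)}w_{j(I)}^p2^{d(I)(2-p)/4}.
\]
Since $p\ge2$, the first term is at most the corresponding term of \eqref{eq:merge}. By \eqref{eq:scales} and the disjointness of the cells, the second is $O(\alpha^p\sum_Iw_{j(I)})=O(\alpha^p)$.

It remains to scatter. For small $\alpha$,
\[
\tfrac12\le1-\zeta=\sum_I\mu(I)\le2\sum_I\widetilde\tau_I\lesssim\sum_H\tau_{j(H)}.
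\]
So the random hub in Definition~\ref{def:batch} equals $H$ with probability $O(\tau_{j(H)})=O(\pi'_H)$, and Lemma~\ref{lem:scatter} adds only $O(\alpha)$ to the norm. For the swap error, repeat the argument with $\max_g|B_I(g)|$ in the definition of $b_I$.
\end{proof}

\subsection{Controlling the bias on the cells}

The cells depend on the score, so the tests must anticipate every possible set of cells. For a set $S$ of nodes, let $\anc(S)$ be the set of all their ancestors, including the nodes themselves.

The tests are indexed by a group $g\in G$, a nonempty set $S$ of nodes with positive levels and disjoint intervals, and integers $(k_I)_{I\in S}$ with $|k_I|\le\frac12\sqrt{n\tau_{j(I)}}$. The corresponding test and weight are
\[
h(x,u):=g(x)\sum_{I\in S}\frac{k_I\ind{u\in I}}{\sqrt{n\tau_{j(I)}}},
\qquad
\omega(h):=\frac1M\,8^{-|\anc(S)|}\prod_{I\in S}\frac{2^{-|k_I|}}3 .
\]
To see that the weights sum to at most $1$, traverse $\anc(S)$ depth first. At each node record three bits, which say whether the node is in $S$ and which of its children are in $\anc(S)$. This is a prefix-free code for $S$, so $\sum_S8^{-|\anc(S)|}\le1$ by Kraft's inequality. Also $\sum_{k\in\mathbb Z}2^{-|k|}=3$.

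We learn the score with these tests. From now on we work on the event, of probability at least $2/3$, that \eqref{eq:masses} and the conclusion of Lemma~\ref{lem:score} both hold. Put $L:=\log(10M)$.

\begin{lemma}[Bias on a set of cells]\label{lem:energy}
There is an absolute constant $C_0$ such that, for every $g\in G$ and every set $S$ of cells,
\[
\sum_{I\in S}Z_I(g)^2\le C_0\bigl(L+|\anc(S)|\bigr).
\]
\end{lemma}

\begin{proof}
Assume $S\neq\emptyset$ and choose $k_I:=\sgn(B_I(g))\lfloor Z_I(g)/8\rfloor$. This is allowed, since $|B_I(g)|\le\mu(I)\le2\tau_{j(I)}$ implies $Z_I(g)\le2\sqrt{n\tau_{j(I)}}$. For the corresponding test,
\[
n\,\E[hV]=\sum_{I\in S}|k_I|Z_I(g)\ge8\sum_{I\in S}k_I^2,
\qquad
2n\,\E[h^2]\le4\sum_{I\in S}k_I^2 .
\]
Lemma~\ref{lem:score} gives $4\sum k_I^2\le2L+2|\anc(S)|\log24+2\log2\sum|k_I|$. Since $|k_I|\le k_I^2$, it follows that $\sum k_I^2\le L+|\anc(S)|\log24$. Finally, $Z_I(g)^2\le128(k_I^2+1)$ and $|S|\le|\anc(S)|$.
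\end{proof}

Next we count ancestors. For $u\in[0,1]$, let $\lambda(u)$ be the least level at which the node containing $u$ is light. Define
\[
y_j:=\int_0^1\frac{du}{(1+|\lambda(u)-j|)^2},
\qquad\text{so that}\qquad y_j\le1,\quad\sum_jy_j\le3 .
\]
Thus $y_j$ is a smoothed version of the total length of the cells at level $j$. Let $\cC_{j,d}$ be the set of cells with level $j$ and delay $d$. The next lemma says that these cells can be described as though their level had only about $y_j/w_j$ nodes, rather than $1/w_j$.

\begin{lemma}[Cells have few ancestors]\label{lem:ancestors}
For a sufficiently large constant $C_1$, put $N_{j,d}:=C_1(1+d)^2y_j/w_j$. Then $|\cC_{j,d}|\le N_{j,d}$, and every nonempty $S\subseteq\cC_{j,d}$ satisfies
\[
|\anc(S)|\lesssim|S|\log\bigl(eN_{j,d}/|S|\bigr).
\]
\end{lemma}

\begin{proof}
Let $I\in\cC_{j,d}$, and let $A$ be its ancestor at level $j-k$, where $k\ge0$. We claim that
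\begin{equation}\label{eq:flat}
|\lambda(u)-j|\lesssim1+k+d\qquad\text{for every }u\in A.
\end{equation}
We have $\lambda(u)\ge j-k$, because all proper ancestors of $A$ at nonnegative levels are heavy. For the other direction, let $H=H(I)$ and $h=j(H)=j-1+d$. We may assume that $\lambda(u)-1=h+r$ with $r\ge1$. The node $I'$ at level $h+r$ that contains $u$ is heavy, and it lies in $A$ because $h+r\ge j$. It does not dominate the hub $H$. By \eqref{eq:travel} and \eqref{eq:scales},
\[
w_h2^{r/4}<|v_{I'}-v_H|\le w_{j-k}+Cw_j2^{d/4}\lesssim w_h2^{k+2d}.
\]
So $r\lesssim1+k+d$, which proves \eqref{eq:flat}.

By the definition of $y_j$, the set of points satisfying \eqref{eq:flat} has length $O((1+k+d)^2y_j)$. The ancestors of $\cC_{j,d}$ at level $j-k$ are disjoint intervals in this set, each of length at least $w_j2^{k/(p-1)-1}$. For large enough $C_1$, their number is therefore at most
\[
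C(1+d)^2(1+k)^2\,2^{-k/(p-1)}\,y_j/w_j\le N_{j,d}\,2^{-k/p}.
\]
The case $k=0$ gives $|\cC_{j,d}|\le N_{j,d}$. Summing over $k$ gives
\[
|\anc(S)|\le\sum_{k\ge0}\min\{|S|,\,N_{j,d}2^{-k/p}\}\lesssim|S|\log(eN_{j,d}/|S|).\qedhere
\]
\end{proof}

The transition at $p=3$ comes from the following sum over levels.

\begin{lemma}[Summing over levels]\label{lem:levels}
We have
\[
\Sigma:=\sum_{j,d}\tau_j^{1-p/2}\,2^{-d/2}\,|\cC_{j,d}|^{3/4}N_{j,d}^{1/4}
\lesssim\bigl(\alpha^{2-\ea(p)}\bigr)^{p/2}.
\]
\end{lemma}

\begin{proof}
Put $\xi_j:=\tau_j/\alpha$. By \eqref{eq:scales}, $1/w_j\asymp\alpha^{-1}\xi_j^{1/(p-1)}$. The sum over $d$ costs only a constant factor, because $\sum_d(1+d)^22^{-d/2}<\infty$.

If $\xi_j\le1$, use $|\cC_{j,d}|\le N_{j,d}$. Up to a constant, level $j$ contributes at most
\[
\tau_j^{1-p/2}\,\frac{y_j}{w_j}\asymp\alpha^{-p/2}\,y_j\,\xi_j^{\frac{p(3-p)}{2(p-1)}} .
\]
For $p\le3$ the power of $\xi_j$ is at most $1$. For $p>3$ it is at most $\alpha^{-(p-3)/2}$, since $\xi_j\ge\alpha^{1-1/p}$. As $\sum_jy_j\le3$, these levels contribute $O(\alpha^{-p/2-(p-3)_+/2})$ in total, which is the claimed bound.

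If $\xi_j>1$, note that level $j-1$ has at most $1/\tau_{j-1}$ heavy nodes, so $|\cC_{j,d}|\le4/\tau_j$. Up to a constant, level $j$ contributes at most
\[
\tau_j^{1/4-p/2}\,w_j^{-1/4}\asymp\alpha^{-p/2}\,\xi_j^{-\frac p2+\frac p{4(p-1)}}\le\alpha^{-p/2}\xi_j^{-1/2}.
\]
Since $\xi_j$ doubles with $j$, these levels contribute $O(\alpha^{-p/2})$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Ordinary error, $2\le p<\infty$.} Fix $g\in G$ and write $Z_I=Z_I(g)$. Let $S^*$ maximize
\[
\sum_{I\in S}Z_I^2-2C_0|\anc(S)|
\]
over all sets $S$ of cells, including the empty set. The maximum is nonnegative, so Lemma~\ref{lem:energy} gives $\sum_{I\in S^*}Z_I^2\le2C_0L$. Since $p\ge2$, the cells in $S^*$ contribute at most
\[
\tau_0^{1-p/2}(2C_0L)^{p/2}\asymp\bigl(\alpha^{2-\eb(p)}L\bigr)^{p/2}
\]
to the sum in \eqref{eq:merge}.

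Now let $S$ be a set of cells disjoint from $S^*$. Comparing $S^*$ with $S^*\cup S$, and using $|\anc(S^*\cup S)|\le|\anc(S^*)|+|\anc(S)|$, we find that $\sum_{I\in S}Z_I^2\le2C_0|\anc(S)|$. Apply this to the $i$ cells of $\cC_{j,d}\setminus S^*$ with the largest values of $Z_I$. By Lemma~\ref{lem:ancestors}, the $i$th largest value $Z_{(i)}$ satisfies $Z_{(i)}^2\lesssim\log(eN_{j,d}/i)$, and hence $Z_{(i)}^p\lesssim(N_{j,d}/i)^{1/4}$. Summing over $i$ gives
\[
\sum_{I\in\cC_{j,d}\setminus S^*}Z_I^p\lesssim|\cC_{j,d}|^{3/4}N_{j,d}^{1/4}.
\]
So the cells outside $S^*$ contribute $O(\Sigma)$. Proposition~\ref{prop:merge} and Lemma~\ref{lem:levels} now yield
\[
\mc_p\lesssim\alpha+\alpha\sqrt{\frac{\alpha^{-\ea(p)}+\alpha^{-\eb(p)}L}{n}} .
\]
This is $O(\alpha)$ once $n\ge\alpha^{-\ea(p)}+\alpha^{-\eb(p)}L$.

\emph{Swap error, $2\le p<\infty$.} Lemma~\ref{lem:energy} with $S=\{I\}$ gives $\max_gZ_I(g)^2\lesssim\log(M/\alpha)$ for every cell. Also $|\cC_{j,d}|\le|\cC_{j,d}|^{3/4}N_{j,d}^{1/4}$. Proposition~\ref{prop:merge} therefore gives
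\[
\smc_p^p\lesssim\alpha^p+\Bigl(\frac{\log(M/\alpha)}n\Bigr)^{p/2}\Sigma .
\]
By Lemma~\ref{lem:levels}, this is $O(\alpha^p)$ once $n\ge\alpha^{-\ea(p)}\log(M/\alpha)$.

\emph{The case $p=\infty$.} Let $n\ge\alpha^{-4}\log(M/\alpha)$, and partition $[0,1]$ into $\lceil1/\alpha\rceil$ intervals of equal length. Apply Lemma~\ref{lem:score} to the tests $\pm\alpha\,g(x)\ind{u\in I}$ with equal weights. With probability at least $5/6$,
\[
|B_I(g)|\le2\alpha\mu(I)+C\alpha^3\qquad\text{for all }g\text{ and }I.
\]
Keep the intervals with $\widehat\mu(I)\ge\alpha^2$. By Chernoff bounds, with probability at least $5/6$ every kept interval has $\mu(I)\ge\widehat\mu(I)/2$ and every other interval has $\mu(I)\le2\alpha^2$.

Predict the midpoint on each kept interval and abstain elsewhere. By the Lipschitz condition and $\mu(I)\ge\alpha^2/2$, each bucket has bias $O(\alpha\mu(I))$ on every group. The abstention probability is at most $4\alpha$. The kept intervals have total empirical mass at least $1-2\alpha\ge1/2$, so the distribution on them that is proportional to $\widehat\mu(I)$ gives $I$ probability at most $4\mu(I)$. Scattering according to this distribution gives $\smc_\infty=O(\alpha)$, by Lemma~\ref{lem:scatter}.
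\end{proof}

\section{Discussion and Open Problems}

With polynomially many groups, controlling the third moment of the calibration bias costs only a constant factor more data than controlling ECE. Controlling the bias at every predicted value costs about one further factor of $1/\alpha$. Three questions remain.

First, our predictor is randomized, and for finite $p$ a direct implementation enumerates exponentially many tests. For ECE, the optimal exponent is achieved by deterministic predictors \cite{NR26} and by oracle-efficient learners \cite{Oko26a}. We do not know whether the same is true for $p>2$.

Second, Theorem~\ref{thm:few} identifies the scale of $M$ on which the ECE exponent changes, but it does not give the exponent at $M=C\log(1/\alpha)$ for a given $C$. In particular, we do not know whether some finite $C$ already gives exponent $3$.

Third, our bounds for $p=\infty$ and for swap multicalibration are tight up to constants when $M\ge\alpha^{-4}$. For $C\log^3(1/\alpha)\le M<\alpha^{-4}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} leave a gap of one factor of $\log(1/\alpha)$ in these two cases.

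\appendix

\section{Regularity Verifications}\label{app:witness}

In each example below, $\phi$ is Lipschitz on $I_0$ and bounded away from $0$ and $1$. The KL condition then follows from data processing and the $\chi^2$ bound for Bernoulli laws:
\[
\KL(\nu_\lambda\|\nu_{\lambda'})\le\KL\bigl(\mathrm{Ber}(\lambda)\,\|\,\mathrm{Ber}(\lambda')\bigr)\le\frac{(\lambda-\lambda')^2}{\lambda'(1-\lambda')}.
\]
It remains to check the sign condition and admissibility. The first two witnesses are those of \cite{CLNR26}.

\subsection{The mean property}

Take $V(v,y)=v-y$, the point masses $\nu_0=\delta_0$ and $\nu_1=\delta_1$, and $\phi(t)=t$ on $I_0=[1/4,3/4]$. Then $\bar V(v,D_t)=v-t$, so $c=1$. Every law on $[0,1]$ is admissible.

\subsection{Expectiles}

For a level $q\in(0,1)$, take $V(v,y)=|q-\ind{y\le v}|\,(v-y)$. With the same $\nu_0$, $\nu_1$ and $I_0$, let
\[
\phi(t)=\frac{(1-q)t}{q+(1-2q)t},
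\qquad\text{which gives}\qquad
\bar V(v,D_t)=\frac{q(1-q)}{q+(1-2q)t}\,(v-t).
\]
The denominator lies between $q$ and $1-q$, so we may take $c=\min\{q,1-q\}$. For each $y\in[0,1]$, the function $V(\cdot,y)$ is $1$-Lipschitz and satisfies $V(0,y)\le0\le V(1,y)$. Hence every law on $[0,1]$ is admissible.

\subsection{Quantiles}

For a level $q\in(0,1)$, take $V(v,y)=\ind{y\le v}-q$ and any $\rho\ge2$. Every law on $[0,1]$ with density at most $\rho$ is admissible. Let $\nu_0$ and $\nu_1$ have densities $2(1-y)$ and $2y$. The distribution function of $\nu_\lambda$ is $F_\lambda(v)=2v-v^2-2\lambda v(1-v)$. Thus $F_{\phi(t)}(t)=q$ for
\[
\phi(t):=\frac{2t-t^2-q}{2t(1-t)} .
\]
This function is smooth on $(0,1)$, and $\phi(q)=1/2$. Choose a closed interval $I_0\subset(0,1)$ around $q$ on which $\phi\in[1/4,3/4]$. For $t\in I_0$, the density of $D_t=\nu_{\phi(t)}$ is at least $1/2$ on $[0,1]$. Since $\bar V(v,D_t)=F_{\phi(t)}(v)-F_{\phi(t)}(t)$, the sign condition holds with $c=1/2$.

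\end{document}
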